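# Boolean Formulas are Hard to Learn with Five Truth Values, but not with Six

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dalmau determined the gate bases over which boolean formulas and circuits can be learned. We ask what happens when the gates are extended to a larger finite set of truth values, and the learner may use the new values in its queries. We prove a *trichotomy theorem*: for every basis, the least number of values that makes formulas of logarithmic depth learnable is 2, 5 or 6, and we identify the bases in each case. For {AND, OR, NOT} the number is 6, with no restriction on depth. Circuits behave differently: if they are hard to learn with two values, no finite number of values helps. We also consider learning the target on the whole domain, and prove that formulas are then hard to predict over every finite basis, on every finite domain, that can simulate AND and OR with the help of constants. The negative results assume only that ordinary boolean formulas are hard to predict with membership queries.

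## 1 Introduction

Under standard cryptographic assumptions, boolean formulas cannot be predicted in polynomial time, even with membership queries [3, 14]. Dalmau [6] determined how this depends on the gates. A finite set $F$ of boolean functions is *basic* if its members are all disjunctions, all conjunctions, or all affine functions, constants being allowed in each case. Formulas and circuits over a basic set are easy to learn, and over any other set both are hard. Ten Cate [5] recently supplied a step that was missing in the case of formulas.

That classification varies the gates and keeps the two truth values. Here we add truth values. Suppose that each gate is extended to a finite set $D\supseteq\{0,1\}$, and that the learner may evaluate the hidden formula on any tuple over $D$. The tables are fixed once and for all, and may be designed to help the learner. Equivalent formulas can now give different answers, so a query may reveal how the target is written. The known reductions give no way to answer such a query. Can a fixed number of truth values make the boolean function learnable, and how many are needed?

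For formulas of logarithmic depth over $F$, we show that the least sufficient number of values is

(a) two, if $F$ is basic;

(b) five, if $F$ is not basic and all its gates are monotone;

(c) six, in every other case.

For {AND, OR} and {AND, OR, NOT} the same numbers hold at any depth. We do not know whether the depth restriction can be removed for every basis.

Formulas and circuits, which have the same classification over two values, are separated by this question. Circuits over a non-basic set remain hard in every finite extension.

One may also ask the learner to predict the target on all of $D^n$. We prove that this is hard for formulas over any finite basis that simulates AND and OR on two of its values, however the gates act on the others. This carries the hardness half of Dalmau's theorem to all finite domains. By (c), it cannot be proved by restricting attention to boolean examples.

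Most of the work lies in the negative results, since they must cover arbitrary tables. Our tool is a *filter*: a device attached to the output of a formula, which preserves its boolean function and erases everything else about it. We build filters from idempotent maps of minimal image, an idea taken from tame congruence theory [11].

Several related results should be mentioned. Gavaldà and Thérien [9] proved hardness for expressions over non-solvable groups. Other models strengthen the learner through unspecified attribute values [10], values injected on internal wires [2], queries about the terms of a DNF [19], or a teacher who names a feature separating two examples [7]. Our learner only sets inputs and reads the output. The six-valued gates below are Roth's calculus for fault testing [17] with a one-bit mark added, which makes them play the Karchmer–Wigderson game [12]. The algorithm uses the known connection between this game, rank and span programs [8, 13, 16], and measures progress by rank as in [4].

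## 2 Learning Preliminaries

A *basis* on a finite set $D$ is a finite set $G$ of operations on $D$. We write $\mathrm{FOR}(G)$ and $\mathrm{CIR}(G)$ for the formulas and circuits with gates in $G$. An *extension* of a boolean basis $F$ consists of a finite set $D\supseteq\{0,1\}$ and, for each $f\in F$, an operation on $D$ that agrees with $f$ on boolean arguments. A formula or circuit over $F$ then computes a function $D^n\to D$. Its *boolean part* is the restriction to $\{0,1\}^n$.

We use exact learning with equivalence and membership queries [1], where hypotheses may be arbitrary circuits, and PAC-prediction with membership queries [3]. A membership query always returns the value of the target at a chosen tuple in $D^n$. When the task is to learn the boolean part, the examples, the counterexamples and the tuple to be predicted are boolean.

The basis and the extension are fixed, and constants in $O(\cdot)$ may depend on them. Our negative results rest on the following assumption.

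**(H)** *Boolean formulas over* {AND, OR, NOT} *are not polynomially predictable with boolean membership queries.*

Angluin and Kharitonov [3] proved (H) from the intractability of any one of quadratic residuosity, RSA inversion and factoring Blum integers. The next lemma is a variant of their reducibility.

**Lemma 1** *Suppose that to each boolean formula $\Psi$ of size at most $s$ in $n$ variables we can assign a target $\Upsilon_\Psi$ of size polynomial in $n$ and $s$. Suppose also that there are algorithms, polynomial in $n$ and $s$ and independent of $\Psi$, which*

1. *map each $x\in\{0,1\}^n$ to an example $x'$ with $\Upsilon_\Psi(x')=d_{\Psi(x)}$, where $d_0\ne d_1$ are fixed;*
2. *compute $\Upsilon_\Psi$ at any tuple over $D$, using boolean membership queries to $\Psi$.*

*Then, under (H), the targets are not polynomially predictable with membership queries. If all the examples $x'$ are boolean, neither are their boolean parts.*

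**Proof.** To predict $\Psi$, run a predictor for $\Upsilon_\Psi$. Translate the examples and the challenge by (1), and answer its queries by (2). ∎

By Spira's theorem [18], a boolean formula of size $s$ is equivalent to one of depth $O(\log s)$, and we always take $\Psi$ in that form. When our targets are formulas, they have depth $O(\log(n+s))$. Hence the negative results hold even if the predictor is allowed time polynomial in $n$ and $2^d$ on formulas of depth $d$.

## 3 Filters

In this section an *algebra* is a finite set with two binary operations $\wedge,\vee$ and a unary operation $\neg$. No identities are assumed. Fix a finite family $\mathcal A$ of algebras. Let $k\ge2$ bound their sizes, and put $N=k!$. On a set of size at most $k$, the $N$-th power of any map is idempotent, and that of a permutation is the identity.

A *term* is a formula in $\wedge,\vee,\neg$. We write $t\equiv t'$ if $t$ and $t'$ are equivalent *as boolean formulas*. Equivalent terms may well differ in the algebras of $\mathcal A$. We use the abbreviations
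$$x\oplus y=(x\wedge\neg y)\vee(\neg x\wedge y),\qquad \mathbf 0=z_1\wedge\neg z_1,\qquad \mathbf 1=\neg\mathbf 0 .$$

A *point* is a tuple $a$ of elements of a specified algebra $A\in\mathcal A$. For a point assigned to the variables $z=(z_1,\dots,z_n)$, put
$$\langle a\rangle=\{t(a): t \text{ a term in } z\},\qquad Z_a=\{t(a):t\equiv 0\}.$$
A term $f(y,z)$ induces a map $f_a:A\to A$. Composition of such terms means substitution for $y$, and we often omit the other variables. We call $f$ *neutral* if $f\equiv y$.

**Definition 1** *A filter is a neutral term $H(y,z)$ such that $H_a(t(a))=H_a(t'(a))$ for every point $a$ and all terms $t\equiv t'$ in $z$.*

**Lemma 2** *Given a circuit for a filter $H$ and a point $a$, the value $H_a(\Psi(a))$ can be computed in polynomial time with at most $2^k$ boolean membership queries to $\Psi$.*

**Proof.** Replace each variable of $\Psi$ by the first variable that has the same value at $a$. The new formula has the same value at $a$ and at most $k$ variables. Obtain its truth table by queries, write down an equivalent term $t$, and return $H_a(t(a))$. ∎

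### 3.1 Filters of Polynomial Circuit Size

Let $w=(w_1,\dots,w_m)$, and let $W$ be a nonempty subset of $\{0,1\}^m$. Write $t\equiv_W t'$ if the two terms agree on all boolean assignments with $w\in W$.

A term $e(y,w)$ is *$W$-tight* if $e\equiv_W y$ and, at every point $b$, the map $e_b$ is idempotent and has an image of least size among the maps $f_b$ with $f\equiv_W y$. Such terms exist. There are finitely many points of length $m$, so we may choose a minimizing term for each, compose them all, and take the $N$-th power.

**Lemma 3** *Let $e$ be $W$-tight, let $b$ be a point, and let $U$ be the image of $e_b$.*

(i) *If $f(y,w)\equiv_W y$, then $(e\circ f)_b$ permutes $U$.*

(ii) *If $t(w)\equiv_W t'(w)$, then $e_b(t(b))=e_b(t'(b))$.*

**Proof.** The image of $(e\circ f\circ e)_b$ lies in $U$ and cannot be smaller than $U$. This gives (i).

For (ii), define the terms
$$o=e(w_1\wedge\neg w_1),\qquad x+y=e(x\oplus y),\qquad x-y=y+(y+\cdots+(y+(x+o))\cdots),$$
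where the last expression has $N-1$ summands $y$. Since $N$ is even, $x-y\equiv_W x\oplus y$.

Evaluate these terms with $w=b$, and put $U'=U\cap\langle b\rangle$. This set contains $o$ and is closed under $+$ and $-$. If $p\in U'$ is the value of a term $\sigma$, then (i) applies to $\sigma+(\sigma+y)$. Hence $y\mapsto p+y$ permutes $U$, and so does $y\mapsto y+p$ for the same reason. For $p,q\in U'$ we therefore have $q+(p-q)=p+o$, and
$$p-q=o\iff p+o=q+o\iff p=q. \tag{1}$$

Let $\delta=e(t)-e(t')$. Then $\delta\equiv_W0$, and its value $q$ lies in $U'$. Put
$$g(x,y)=e(x\wedge y)-e(o\wedge y),\qquad f(y)=g(y,y)-g(y,\delta).$$
We have $g\equiv_W x\wedge y$ and thus $f\equiv_W y$. As $f_b$ takes its values in $U$, it permutes $U$ by (i). By (1), $g(o,p)=o$ for all $p\in U'$, so
$$f_b(o)=o-o=o,\qquad f_b(q)=g(q,q)-g(q,q)=o .$$
Therefore $q=o$, and (1) gives $e_b(t(b))=e_b(t'(b))$. ∎

**Lemma 4** *A circuit of size $O(n^k)$ for a filter in $z_1,\dots,z_n$ can be constructed in polynomial time.*

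**Proof.** Let $e$ be $\{0,1\}^k$-tight. Compose the neutral terms $e(y,z_{i_1},\dots,z_{i_k})$ over all $n^k$ tuples of indices.

Given $a$, consider a factor for which $b=(a_{i_1},\dots,a_{i_k})$ contains every entry of $a$. If we start from $t\equiv t'$, the two inputs reaching this factor are again values of equivalent terms. Replace each $z_i$ in those terms by some $w_j$ with $b_j=a_i$. This preserves their values and their equivalence. By Lemma 3(ii), the factor sends the two inputs to the same element. ∎

### 3.2 Filters of Logarithmic Depth

The circuit of Lemma 4 is too deep to unfold into a small formula. In logarithmic depth we can still filter the terms equivalent to $0$. When $W=\{(0,\dots,0)\}$, we write $\equiv_0$ and say *$0$-tight*. We keep the notation $U$ and $o$ from Lemma 3.

**Lemma 5** *Let $e$ be $0$-tight. There is a term $\mu(x,y,w)\equiv_0 x\vee y$ such that, at every point $b$, it takes values in $U$ and satisfies*
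$$\mu(p,q)=o\iff p=q=o\qquad(p,q\in U).$$

**Proof.** Let $\mathcal M$ be the set of terms $e(t)$ with $t(x,y,w)\equiv_0x\vee y$. For $\mu\in\mathcal M$, Lemma 3 shows that $\mu(o,o)=o$, and that $\mu(\cdot,o)$ and $\mu(o,\cdot)$ permute $U$. Hence $\mu(p,q)\neq o$ whenever exactly one of $p,q$ equals $o$.

It remains to handle the finitely many triples $(b,p,q)$ with $p,q\in U\setminus\{o\}$. Call $\mu$ *good* for such a triple if $\mu(p,q)\ne o$ at $b$. We prove by induction on $j$ that any $j$ triples have a common good term in $\mathcal M$. This is trivial for $j=0$. For $j=1$, if $\mu$ is not good, then $\mu(\mu(x,y),x)$ is.

For $j\ge2$, choose $\mu_1$ good for all the triples except possibly the first, and $\mu_2$ good for all except possibly the second. We may assume that both exceptions occur. In the first two triples, exactly one of $\mu_1(p,q)$ and $\mu_2(p,q)$ then equals $o$. The others give at most $j-2$ new triples $(b,\mu_1(p,q),\mu_2(p,q))$. If $\mu_3$ is good for these, then $\mu_3(\mu_1,\mu_2)\in\mathcal M$ is good for all $j$ original triples. ∎

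**Definition 2** *A zero filter is a term $E(y,z)=e(y,\psi_1(z),\dots,\psi_m(z))$, where $e$ is $0$-tight and every $\psi_i\equiv0$, such that $E_a$ is constant on $Z_a$ for every point $a$.*

A zero filter is neutral.

**Lemma 6** (i) *A zero filter $E$ in $z_1,\dots,z_n$ of depth $O(\log n)$ can be constructed in polynomial time.*

(ii) *Given a fixed zero filter $E^0$ in $z_1,\dots,z_\ell$, we can also arrange, for $n\ge\ell$, that $E_a=E^0_a$ whenever $a_{\ell+1},\dots,a_n\in\langle a_1,\dots,a_\ell\rangle$.*

**Proof.** For each point $b$ of length $k$ and each element of $Z_b$, fix a term equivalent to $0$ with that value. Substitute all $k$-tuples of variables into these terms. This gives a list $L$ of $O(n^k)$ terms of bounded depth, all equivalent to $0$. By the substitution used in Lemma 4, their values at any point $a$ are exactly the elements of $Z_a$.

We construct terms $E^j=e^j(y,\psi^j(z))$, where $e^j$ is $0$-tight and $\psi^j$ is a tuple of terms equivalent to $0$. For (ii), start with the given $E^0$. For (i), start with $\psi^0=(\mathbf 0)$ and any $0$-tight $e^0$.

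Given $E^j$, take $\mu$ from Lemma 5 for $e^j$. Let $\tau$ be a balanced binary tree of operations $\mu(\cdot,\cdot,\psi^j)$ whose leaves are the terms $E^j(t)$, $t\in L$. Then $\tau\equiv0$. Choose a $0$-tight term $\tilde e$ with one more parameter than $e^j$, and set
$$\psi^{j+1}=(\psi^j,\tau),\qquad e^{j+1}=(e^j\circ\tilde e\circ e^j)^N .$$
The term $e^{j+1}$ is $0$-tight, since it induces idempotent maps and has $\tilde e$ as a factor.

Fix $a$, and let $U$ and $o$ refer to $e^j$ at the point $\psi^j(a)$. Put $Y_j=\{t(\psi^j(a)):t\equiv_00\}$. There are two cases.

* *$E^j_a$ is not constant on $Z_a$.* Some leaf has a value other than $o$, so $\tau(a)\in U\setminus\{o\}$. The map $E^j_a$ fixes $\tau(a)$, while it sends all of $Y_j$ to $o$ by Lemma 3(ii). Thus $\tau(a)\notin Y_j$, and $Y_{j+1}$ strictly contains $Y_j$.

* *$E^j_a$ is constant on $Z_a$.* The constant is $o$, so $\tau(a)=o$. Apply Lemma 3(i) to the term $\tilde e(y,w,o(w))$. It shows that $e^j\circ\tilde e$ permutes $U$ at the point $\psi^{j+1}(a)$. Taking the $N$-th power gives $E^{j+1}_a=E^j_a$.

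The first case occurs fewer than $k$ times, and the second persists once it occurs. So $E=E^k$ is a zero filter. The terms $e^j$ and $\mu$ do not depend on $n$, and each round adds $O(\log n)$ to the depth.

For a point as in (ii), substituting terms for $z_{\ell+1},\dots,z_n$ shows that $Z_a=Z_{(a_1,\dots,a_\ell)}$. The second case then holds from the start. ∎

We next give a condition under which a zero filter yields a filter. Let $\mathbb B$ be the boolean algebra of terms in $z$ modulo $\equiv$. For a point $a$, let $J$ be the ideal of $\mathbb B$ generated by all $t\oplus t'$ with $t(a)=t'(a)$. Sending $t(a)$ to the class of $t$ defines a surjective homomorphism
$$\pi:\langle a\rangle\longrightarrow\mathbb B/J .$$
The quotient may have a single element. Call $a$ *thin* if, for every $\xi\in\mathbb B/J$ other than $0$ and $1$, at least one of the fibres $\pi^{-1}(\xi)$ and $\pi^{-1}(\neg\xi)$ is a singleton.

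**Lemma 7** *If every point is thin, then a filter in $z_1,\dots,z_n$ of depth $O(\log n)$ can be constructed in polynomial time.*

**Proof.** Take $E$ from Lemma 6(i), and consider the neutral terms
$$H^0(y)=E(y\wedge\neg E(\mathbf 0)),\qquad H^1(y)=\neg H^0(\neg y),\qquad H^2(y)=\neg\neg y .$$

Suppose that $\pi(t(a))=0$. Then $t$ implies some term $g=\bigvee_i(t_i\oplus t_i')$ with $t_i(a)=t_i'(a)$. At $a$, the term $g$ has the same value as $\bigvee_i(t_i\oplus t_i)$, so $g(a)\in Z_a$. Consequently $t\wedge\neg E(\mathbf 0)$ has the same value as $t\wedge\neg E(g)$. The latter term is equivalent to $0$, so this value lies in $Z_a$. It follows that $H^0_a$ is constant on $\pi^{-1}(0)$, and hence that $H^1_a$ is constant on $\pi^{-1}(1)$.

Since $\neg$ maps $\pi^{-1}(\xi)$ into $\pi^{-1}(\neg\xi)$, thinness makes $H^2_a$ constant on every other fibre. Neutral terms map each fibre into itself, so $H^0\circ H^1\circ H^2$ is constant on each fibre. Equivalent terms have their values in the same fibre, so this composition is a filter. ∎

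Given binary operations $\alpha,\beta$ on a set $D$, the *dual-rail algebra* on $D^2$ is defined by
$$(x,x')\wedge(y,y')=(\alpha(x,y),\beta(x',y')),\qquad (x,x')\vee(y,y')=(\beta(x,y),\alpha(x',y')),$$
$$\neg(x,x')=(x',x).$$

**Lemma 8** *Every point of $A$ is thin if* (i) *$|A|\le5$, or* (ii) *$A$ is a dual-rail algebra with $|D|\le4$.*

**Proof.** (i) The boolean algebra $\mathbb B/J$ has 1, 2 or 4 elements. In the first two cases there is nothing to check. In the third, at most one of the four fibres has more than one element.

(ii) Let $B=\langle a\rangle$, and let $\chi$ be a homomorphism from $B$ onto the two-element boolean algebra. We show that $\chi(p)$ depends only on the first coordinate of $p$.

The first step is a standard argument about minimal sets [11, Chapter 4]. Consider the maps $f:B\to B$ that are built from a variable and elements of $B$ using only $\wedge$ and $\vee$, and that satisfy $\chi\circ f=\chi$. Choose an idempotent one, $\varepsilon$, with an image $U$ of least size. As in Lemma 3(i), any of these maps that takes its values in $U$ permutes $U$.

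Let $U_1=U\cap\chi^{-1}(1)$, and let $g(x,y)$ be the result of applying $N$ times the map $x\mapsto\varepsilon(x\wedge y)$. For $y\in U_1$ that map permutes $U$. Hence $g(u,u')=u$ for all $u,u'\in U_1$. But for $u\in U_1$ the map $y\mapsto g(u,y)$ also preserves $\chi$, and so permutes $U$. Thus $|U_1|=1$. The dual argument applies to $\chi^{-1}(0)$, so $U=\{u_0,u_1\}$ with $\chi(u_i)=i$.

Suppose that $p,q\in B$ have the same first coordinate and $\chi(p)\ne\chi(q)$. Since $\varepsilon$ acts on each coordinate separately, $u_0$ and $u_1$ have the same first coordinate. Applying $\varepsilon$ to $\neg p$ and $\neg q$ shows that they also have the same second coordinate, a contradiction.

The homomorphisms onto $\{0,1\}$ separate the elements of $\mathbb B/J$. Therefore the first coordinate of $p$ determines $\pi(p)$, and $|\mathbb B/J|\le4$. If $|\mathbb B/J|\le2$, there is nothing to check. If $|\mathbb B/J|=4$, then $\pi(p)$ in turn determines the first coordinate of $p$, and $\pi(\neg p)$ determines the second. Every fibre is then a singleton. ∎

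## 4 The Trichotomy Theorem

For a boolean basis $F$, put
$$\nu(F)=\begin{cases}2&\text{if $F$ is basic,}\\ 5&\text{if $F$ is not basic and all its gates are monotone,}\\ 6&\text{otherwise.}\end{cases}$$

**Theorem 1** *(Trichotomy Theorem for the Number of Truth Values) Let $F$ be a boolean basis.*

(i) *There is an extension of $F$ to $\nu(F)$ values in which the boolean part of a formula of depth $d$ in $n$ variables is exactly learnable, with equivalence and membership queries, in time polynomial in $n$ and $2^d$. For* {AND, OR} *and* {AND, OR, NOT}, *the time is polynomial in $n$ and the size of the formula.*

(ii) *Under (H), in no extension to fewer than $\nu(F)$ values is the boolean part of such formulas predictable with membership queries in time polynomial in $n$ and $2^d$.*

(iii) *Under (H), if $F$ is not basic, there is no finite extension in which the boolean part of $\mathrm{CIR}(F)$ is polynomially predictable with membership queries.*

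**Proof of Theorem 1.** Basic sets are learnable with two values [6]. In Section 4.1 we prove (i) for {AND, OR, NOT} and {AND, OR}, allowing the constants 0 and 1 at the leaves.

For any other $F$, write each gate as a fixed formula over AND, OR, NOT and constants, omitting NOT if $F$ is monotone. Extend the gate by evaluating that formula with the tables of Section 4.1. A formula of depth $d$ over $F$ then computes the same function on $D^n$ as its expansion, which has $2^{O(d)}$ leaves. This gives (i). Parts (ii) and (iii) are proved in Section 4.2. ∎

### 4.1 Two Learnable Extensions

Let $D_6=\{0,1,p_0,p_1,q_0,q_1\}$. Each value has a *pair* of bits:

| value | $0$ | $1$ | $p_0,\ p_1$ | $q_0,\ q_1$ |
|---|---|---|---|---|
| pair | $(0,0)$ | $(1,1)$ | $(1,0)$ | $(0,1)$ |

The subscript of $p_c$ or $q_c$ is its *mark*. NOT exchanges $0$ with $1$, and $p_c$ with $q_c$. AND and OR first act on the pairs coordinatewise. If the result is $(0,0)$ or $(1,1)$, they return $0$ or $1$. Otherwise some argument has the resulting pair, and they return the leftmost such argument. The set $D_5=D_6\setminus\{q_1\}$ is closed under AND and OR.

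**Theorem 2** *With membership queries over $D_6$, the boolean part of a formula over* {AND, OR, NOT} *with $n$ variables and $s$ leaves is exactly learnable in polynomial time. The algorithm makes at most $2s+1$ equivalence queries and $s^2\lceil\log_2n\rceil$ membership queries. For formulas over* {AND, OR}, *queries over $D_5$ suffice.*

**Proof.** Let $X$ and $Y$ be the sets of positive and negative boolean examples. For $(u,v)\in X\times Y$, give each node of the formula the pair of its values on $u$ and $v$. The root has pair $(1,0)$. Walk down from the root, passing through NOT gates, and moving at each AND or OR gate to the leftmost child with the same pair. The walk ends at a leaf labelled by a variable $x_{i(u,v)}$ on which $u$ and $v$ differ.

Suppose that a query gives each $x_i$ a value with pair $(u_i,v_i)$. The answer then carries the mark of $x_{i(u,v)}$. Using the binary digits of $i-1$ as marks, one digit per query, we find $i(u,v)$ with $\lceil\log_2n\rceil$ queries. Without NOT gates the walk only meets the pair $(1,0)$, so $q_1$ is not needed.

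The pairs $(u,v)$ whose walk visits a given node form a product set, on which the pair of that node is fixed. This follows by induction from the root. For example, at an AND gate with pair $(1,0)$, both children are true on $u$, and the walk goes left exactly when the left child is false on $v$. In the other three cases the choice likewise depends on only one of $u$ and $v$.

For $1\le i\le n$ and $b\in\{0,1\}$, define an $X\times Y$ matrix over $\mathrm{GF}(2)$ by
$$M_{i,b}(u,v)=1\iff i(u,v)=i\text{ and }u_i=b .$$
Each leaf contributes at most one product set to one of these matrices. Hence
$$\sum_{i,b}\operatorname{rank}M_{i,b}\le s,\qquad \sum_iM_{i,u_i}(u,v)=1,\qquad M_{i,v_i}(u,v)=0. \tag{2}$$

The learner first proposes the two constant functions. Unless one is correct, it obtains one-element sets $P\subseteq X$ and $Q\subseteq Y$. It then repeats the following step. It finds $i(u,v)$ for all new pairs in $P\times Q$, and computes the row space $R_{i,b}$ of the restriction of $M_{i,b}$ to $P\times Q$. It proposes the hypothesis
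$$\eta(x)=1\iff (1,\dots,1)\in R_{1,x_1}+\dots+R_{n,x_n},$$
which can be evaluated by Gaussian elimination. A counterexample is added to $P$ or $Q$ according to its label.

Let $u$ be a positive counterexample. By (2), the rows $M_{i,u_i}(u,\cdot)$ sum to the all-ones vector on $Q$. Since $\eta(u)=0$, one of them lies outside $R_{i,u_i}$. So adding $u$ increases $\sum\dim R_{i,b}$.

Let $v$ be a negative counterexample. Stack the matrices $M_{i,b}$ on top of one another, keeping the rows indexed by $P$. Since $\eta(v)=1$, some sum of rows from the matrices $M_{i,v_i}$ equals 1 throughout $Q$. For any $u\in P$, so does $\sum_iM_{i,u_i}(u,\cdot)$. In column $v$, however, the first sum is 0 and the second is 1. A linear relation among the rows thus holds on $Q$ and fails on $v$. So adding $v$ increases the rank of the stacked matrix with columns $Q$.

Both quantities start at 1, never decrease, and are at most $s$. Therefore $|P|,|Q|\le s$, which gives the stated bounds. ∎

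### 4.2 Non-Learnable Extensions

A basis $G$ on $D$ *simulates AND and OR* if there are distinct elements $0,1\in D$, formulas $\alpha(x,y,c)$ and $\beta(x,y,c)$ over $G$, and a value $c^0$ of the tuple of variables $c$, such that $\alpha(x,y,c^0)$ and $\beta(x,y,c^0)$ are AND and OR on $\{0,1\}$.

Each value of $c$ then defines a dual-rail algebra $A_c$ on $D^2$. We call these algebras the *dual-rail family* of $G$. In $A_{c^0}$, the elements $(0,1)$ and $(1,0)$ form the two-element boolean algebra. If some formula $\gamma(x,c)$ also computes NOT on $\{0,1\}$ at $c^0$, we have a *single-rail family* as well, given by $A_c=(D;\alpha,\beta,\gamma)$.

In either family, each coordinate of a term of depth $d$ is computed by a formula over $G$ of depth $O(d)$, with $c$ as additional variables. Circuits translate with a constant factor in size. A membership query to the translation amounts to a choice of an algebra $A_c$ and a point in it.

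By Post's classification [15], a non-basic $F$ generates one of $x\vee(y\wedge z)$, $x\wedge(y\vee z)$ and the majority function; see [6]. Each of them yields AND and OR with constants. So every extension of $F$ simulates AND and OR, with $c^0=(0,1)$. A non-monotone gate also yields NOT with these constants.

**Theorem 3** *Assume (H), and consider an extension of a non-basic $F$ to $D$. The boolean part of $\mathrm{CIR}(F)$ is not polynomially predictable with membership queries. The same holds for formulas of logarithmic depth if $|D|\le4$, or if $|D|\le5$ and $F$ has a non-monotone gate.*

**Proof.** For circuits, use the dual-rail family and the filter $H$ of Lemma 4. For formulas, use the dual-rail family when $|D|\le4$, and the single-rail family in the other case. Lemmas 7 and 8 then give a filter $H$ of depth $O(\log n)$.

Let $\Upsilon_\Psi$ be the translation of $H(\Psi(z),z)$, taking the first coordinate in the dual-rail case. Map $x\in\{0,1\}^n$ to the boolean example with $c=c^0$ and $z_i=x_i$, or $z_i=(x_i,1-x_i)$ in the dual-rail case. Since $H$ is neutral, the value of $\Upsilon_\Psi$ there is $\Psi(x)$. Lemma 2 answers all membership queries, so Lemma 1 applies. ∎

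## 5 Bases over an Arbitrary Finite Domain

We now ask the learner to predict the target on all of $D^n$.

**Theorem 4** *Assume (H). If a basis $G$ on a finite set $D$ simulates AND and OR, then $\mathrm{FOR}(G)$ is not polynomially predictable with membership queries.*

The theorem covers every extension of a non-basic boolean basis, including those of Section 4.1. It also covers every finite algebra with a prime quotient of boolean or lattice type in the sense of [11], such as a nontrivial lattice or a non-solvable group.

By Theorem 2, we cannot expect filters of logarithmic depth here. Instead we attach to the output a longest possible chain of terms of a certain kind. Any query that distinguished two equivalent ways of writing the target would allow the chain to be made longer.

**Proof.** We work in the dual-rail family of $G$. For a zero filter $E$ and a term $t(z)$, define the neutral term
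$$E[t](y)=E(y\oplus t)\oplus t .$$
It has the following property:
$$\text{if } t(a)=t'(a), \text{ then } E[t]_a \text{ is constant on } \{t''(a):t''\equiv t'\}. \tag{3}$$
Indeed, $t''(a)\oplus t(a)$ is the value of $t''\oplus t'$, and so lies in $Z_a$.

*Chains.* Call a term $m(y,z)$ *idle* if its boolean function does not depend on $y$, and write $\bar m=m(\mathbf 0,z)$. A *chain of length $r$* consists of a nonempty tuple of variables $z$, a zero filter $E(y,z)$, and idle terms $m_1(y,z),\dots,m_r(y,z)$. With it we associate
$$T_i=E[\mathbf 0]\circ E[\mathbf 1]\circ E[\bar m_1]\circ\dots\circ E[\bar m_i]\qquad(0\le i\le r),$$
$$S=T_0\circ m_1\circ T_1\circ\dots\circ m_r\circ T_r .$$
Each $T_i$ is neutral. By (3), at any point it is constant on the values of terms equivalent to 0, and constant on the values of terms equivalent to 1.

The chain is *live* if $S_a(\mathbf 0(a))\neq S_a(\mathbf 1(a))$ for some point $a$. Chains of length 0 exist by Lemma 6, and a point in the two-element boolean subalgebra of $A_{c^0}$ shows that they are live.

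No chain of length greater than $k$ is live. For at any point $a$ there are then $i<j$ with $\bar m_i(a)=\bar m_j(a)$. The map induced by $m_j$ sends $\langle a\rangle$ to values of terms equivalent to $\bar m_j$. Neutral terms preserve this set of values, and the factor $E[\bar m_i]$ of $T_{j-1}$ is constant on it by (3). So $S_a$ is constant on $\langle a\rangle$.

Fix a live chain of maximum length $r$, with variables $z=(z_1,\dots,z_\ell)$, and a point $a^*$ of some $A_{c^*}$ witnessing that it is live. These are finite objects, independent of $n$, $s$ and $\Psi$.

*The target.* Let $x=(x_1,\dots,x_n)$ be new variables. Apply Lemma 6(ii) to $E$ to obtain a zero filter $E'$ in $(z,x)$. Let $T_i'$ and $S'$ be associated with the chain formed by $E'$ and the same $m_1,\dots,m_r$. They have depth $O(\log n)$.

We also need a universal formula $V(x,\kappa_1,\dots,\kappa_h)$. Take a complete binary tree of alternating $\wedge$ and $\vee$ gates, of sufficiently large depth $O(\log s)$. Replace each leaf by a balanced disjunction of the $2n$ literals, each conjoined with a fresh variable $\kappa_j$. Then $V$ has depth $O(\log(n+s))$.

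Push the negations of $\Psi$ to the leaves and pad it by duplicating subformulas. This shows that $\Psi\equiv V(x,K)$ for some *key* $K\in\{0,1\}^h$. Every function of at most $k$ of the variables also has a key, computable in polynomial time from its truth table. Reading the bits of a key as the terms $\mathbf 0$ and $\mathbf 1$, put
$$V_K(z,x)=V\bigl(x,T_0'(K_1),\dots,T_0'(K_h)\bigr).$$
Choose a coordinate in which $S_{a^*}(\mathbf 0(a^*))$ and $S_{a^*}(\mathbf 1(a^*))$ differ, and let $d_0,d_1$ be their entries there. The target $\Upsilon_\Psi$ is the translation of that coordinate of $S'(V_K)$, where $K$ is a key for $\Psi$. We check the two conditions of Lemma 1.

*Examples.* Map $u\in\{0,1\}^n$ to the point $a$ of $A_{c^*}$ in which $z=a^*$, and $x_i$ is $\mathbf 0(a^*)$ or $\mathbf 1(a^*)$ according to $u_i$. Lemma 6(ii) gives $S'_a=S_{a^*}$. Moreover, $V_K(a)$ is the value at $a^*$ of a term in $z$ equivalent to the constant $\Psi(u)$. Since $S$ applies $T_r$ first, the target takes the value $d_{\Psi(u)}$.

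*Queries.* Let $a$ be any point for $(z,x)$. Form the tuple $\hat x$ by replacing each $x_i$ with the first $x_j$ that has the same value at $a$. It involves at most $k$ variables. With at most $2^k$ queries, find the truth table of $\Psi(\hat x)$, and compute a key $K'$ for it. Then $V(\hat x,K)\equiv V(\hat x,K')$. We claim that
$$S'_a(V_K(a))=S'_a(V_{K'}(a)). \tag{4}$$
The right side can be computed in polynomial time, so the claim completes the reduction.

Let $\lambda_j$ be $\mathbf 0$, $\mathbf 1$, $y$ or $\neg y$ according as $(K_j,K'_j)$ is $(0,0)$, $(1,1)$, $(0,1)$ or $(1,0)$. Define
$$m(y,z,x)=V\bigl(\hat x,T_0'(\lambda_1),\dots,T_0'(\lambda_h)\bigr).$$
As a boolean formula, $m$ equals $V(\hat x,K)$ when $y=0$ and $V(\hat x,K')$ when $y=1$. So it is idle. By the constancy properties of $T_0'$,
$$m_a(t(a))=\begin{cases}V_K(a)&\text{if }t\equiv0,\\ V_{K'}(a)&\text{if }t\equiv1.\end{cases}$$

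The chain formed by $E'$ and $m_1,\dots,m_r,m$ has length $r+1$, and is therefore not live. Its associated term is $S'\circ m\circ T'_{r+1}$. As $T'_{r+1}$ is neutral, the values of this term at $\mathbf 0(a)$ and $\mathbf 1(a)$ are the two sides of (4). Hence they are equal. ∎
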